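# A SHORT PROOF FOR FRACTIONAL PACKING OF T-JOINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona proved that a maximum fractional packing of $T$-joins, in a simple graph with $n$ nodes, $m$ edges and nonnegative capacities, can be found combinatorially in $O(n^6)$ time, using at most $m+2n-1$ joins. We give a shorter proof, with the same time bound and at most $m$ joins. It relies only on Tutte's theorem, unweighted matching, and the computation of a minimum $T$-cut. The equality between the maximum packing and the minimum $T$-cut is obtained along the way.

## 1. Introduction

We give a short derivation of a polynomial combinatorial algorithm for the fractional packing of $T$-joins. Let $G=(V,E)$ be a simple graph with $n$ nodes, $m$ edges and capacities $c\ge 0$. Let $T\subseteq V$ be nonempty and of even size. For $S\subseteq V$, write $\delta(S)$ for the set of edges between $S$ and $V\setminus S$. This set is a *$T$-cut* when $|S\cap T|$ is odd, and $\lambda(G)$ denotes the least capacity of a $T$-cut. A *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$.

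A *packing* is a list of $T$-joins $J$ with weights $y(J)>0$, such that the joins containing any edge $e$ have total weight at most $c(e)$. Its *value* is the sum of the weights. By parity, every $T$-join meets every $T$-cut $\delta(S)$, so

$$\sum_J y(J)\ \le\ \sum_J y(J)\,|J\cap\delta(S)|\ \le\ c(\delta(S)). \tag{1}$$

A packing of value $\lambda(G)$ is therefore maximum, and we call it *full*. The existence of full packings is classically deduced from the theorem of Edmonds & Johnson [4] by blocking theory [5].

Barahona [2] found a full packing with at most $m+2n-1$ joins in $O(n^6)$ time. Like the algorithm of Gabow & Manu [6] for arborescences, his method is greedy. It keeps a laminar family of minimum $T$-cuts, repairs that family by uncrossing, and assembles each join from minimum weight perfect matchings along the family. These matchings exist because a full packing is already known to exist.

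Matsuoka [8] gave a scheme for all ideal clutters. For $T$-joins it produces at most $m$ joins, and its general bounds are $m$ minimum weight $T$-join computations and $m^2$ minimum $T$-cut computations. It also takes the min-max relation as given. Related problems for matchings were solved by Padberg & Wolsey [10] and by Vazirani [14], the latter again with laminar families and weighted matching.

Here we make no attempt to choose a join that belongs to some full packing. We only ask that it respect the minimum $T$-cuts defined by *single nodes*. If a cut with at least two nodes on each side obstructs the join, we divide the problem along that cut, once and for all. No family of cuts is kept, so nothing has to be uncrossed. The weaker requirement on the join can also be met directly from Tutte's theorem. Weighted matching, the Edmonds–Johnson theorem and linear programming duality all drop out, and $O(n^2)$ minimum $T$-cut computations suffice.

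Several ingredients are borrowed, although we prove what we need of them. The auxiliary graph in Section 4 is an unweighted version of Barahona's, and Section 5 is the Newton iteration that he uses. Shrinking both sides of a cut and recombining the solutions is familiar from proofs of the matching polytope theorem [1, 11], and is used in [2] to justify the construction of a single join. The count that verifies Tutte's condition is the classical one for regular graphs; see Seymour [12], who derived the matching polytope theorem from Tutte's theorem. Our contribution is the recursion of Section 3 and its direct analysis.

We use the following notation. Edges of capacity zero are always deleted. For a $T$-join $J$, let $\mu(J)$ be the least capacity of its edges. For $0\le\alpha\le\mu(J)$, the graph $G-\alpha J$ is obtained by lowering the capacity of each edge of $J$ by $\alpha$. A node $v\in T$ is *tight* if $c(\delta(v))=\lambda(G)$. A packing is *independent* if the incidence vectors of its joins are linearly independent. Arithmetic operations take unit time.

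Section 2 lists the results that we quote, and Section 3 states the algorithm. Sections 4, 5 and 6 each justify one of its steps. Section 7 completes the proof.

## 2. Classical tools

We use three results without proof.

* **Tutte [13].** A graph $H$ with no perfect matching has a node set $Y$ such that $H-Y$ has more than $|Y|$ components of odd size.
* **Edmonds [3].** A maximum cardinality matching in a graph with $n$ nodes can be found combinatorially in $O(n^4)$ time.
* **Padberg & Rao [9].** A minimum $T$-cut can be found with at most $n-1$ maximum flow computations. With the $O(n^3)$ flow algorithm of [7], this takes $O(n^4)$ time.

## 3. The algorithm

Let $\delta(S)$ be a minimum $T$-cut of $G$. To *split $G$ along $S$* is to form two graphs:

* $G_1$, by shrinking $V\setminus S$ to a node $t_1$;
* $G_2$, by shrinking $S$ to a node $t_2$.

Loops are discarded, and parallel edges are merged by adding their capacities. The role of $T$ is played by $(T\cap S)\cup\{t_1\}$ in $G_1$ and by $(T\setminus S)\cup\{t_2\}$ in $G_2$. We continue to write $T$ for these sets.

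Each shrunk set contains an odd number of nodes of $T$. Hence every $T$-cut of $G_i$ comes from a $T$-cut of $G$ of the same capacity, and $\delta(t_i)$ comes from $\delta(S)$. Thus

$$\lambda(G_1)=\lambda(G_2)=\lambda(G),\quad\text{and } t_1,\ t_2 \text{ are tight.} \tag{2}$$

**Pack$(G)$**

**Step 0.** Compute $\lambda=\lambda(G)$. If $\lambda=0$, return the empty packing.

**Step 1.** Find a $T$-join $J$ that contains no cycle and has exactly one edge at each tight node.

**Step 2.** Find $\alpha\in[0,\mu(J)]$ with $\lambda(G-\alpha J)=\lambda-\alpha$, such that either

* (A) $\alpha=\mu(J)$, or
* (B) $\alpha<\mu(J)$, and we have a minimum $T$-cut $\delta(S)$ of $G-\alpha J$ with $|J\cap\delta(S)|\ge2$.

**Step 3.** If (B) holds and both $S$ and $V\setminus S$ have at least two nodes, split $G-\alpha J$ along $S$, call Pack on both graphs, and combine the results into a packing of $G-\alpha J$. Otherwise call Pack on $G-\alpha J$.

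**Step 4.** If $\alpha>0$, add $J$ with weight $\alpha$ to the packing from Step 3. Return the packing.

The value $\alpha=0$ is allowed. In that case $J$ is discarded, but it has revealed a cut along which to split.

## 4. Choosing the join in Step 1

**Lemma 1.** *If $\lambda=\lambda(G)>0$, the join required in Step 1 exists and can be found in $O(n^4)$ time.*

**Proof.** Call a path of $G$ *admissible* if none of its inner nodes is tight. Let $H$ be the graph on $T$ in which two nodes are adjacent when an admissible path joins them. We claim that $H$ has a perfect matching. If not, take an inclusionwise minimal $Y\subseteq T$ such that the number $q$ of odd components of $H-Y$ exceeds $|Y|$.

Every $v\in Y$ is tight. Otherwise any two neighbors of $v$ in $H$ are adjacent, because their admissible paths to $v$ combine into a walk with no tight inner node. Then $v$ has neighbors in at most one component of $H-Y$. Removing $v$ from $Y$ therefore lowers $q$ by at most one, against minimality.

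It follows that an admissible path with both ends outside $Y$ avoids $Y$. Conversely, a path of $G-Y$ between nodes of $T$ breaks, at its nodes in $T$, into admissible paths. So the components of $H-Y$ are exactly the nonempty sets $K\cap T$, where $K$ is a component of $G-Y$. Hence $q$ components $K_1,\dots,K_q$ of $G-Y$ define $T$-cuts. These cuts are disjoint, and each of their edges has an end in $Y$. Therefore

$$q\lambda\ \le\ \sum_{i=1}^q c(\delta(K_i))\ \le\ \sum_{v\in Y}c(\delta(v))\ =\ |Y|\,\lambda ,$$

which contradicts $q>|Y|$ and proves the claim.

Take a perfect matching of $H$ and an admissible path for each of its edges. The symmetric difference of these paths is a $T$-join. A tight node is an end of one path and lies on no other, so it has degree one in this join. Deleting cycles preserves both properties.

One graph search from each node of $T$ gives $H$ and the paths, in $O(n^3)$ time overall. The rest takes $O(n^4)$ time. $\square$

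## 5. Choosing the weight in Step 2

**Lemma 2.** *Step 2 can be carried out with one minimum $T$-cut computation if it ends in case (A), and with fewer than $n$ if it ends in case (B).*

**Proof.** For each $T$-cut $\delta(S)$ of $G$, put $k(S)=|J\cap\delta(S)|\ge 1$ and

$$g_S(\alpha)=c(\delta(S))-\lambda-(k(S)-1)\,\alpha .$$

This is the capacity of the cut in $G-\alpha J$, minus $\lambda-\alpha$. We have $g_S(0)\ge0$ for every $S$. If $\delta(S)$ is a minimum $T$-cut of $G$, then $g_S(\alpha)\le0$ for all $\alpha\ge0$. So $\lambda(G-\alpha J)=\lambda-\alpha$ exactly when no $g_S(\alpha)$ is negative.

Start with $\alpha=\mu(J)$, and find a set $S$ minimizing $g_S(\alpha)$ by a minimum $T$-cut computation. If $g_S(\alpha)\ge0$, stop. Otherwise $k(S)\ge2$ and $g_S$ has a root in $[0,\alpha)$. Replace $\alpha$ by this root and repeat. If no replacement occurs we have (A). Otherwise the set used in the last replacement gives (B).

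Suppose that $S$ and $S'$ cause consecutive replacements, and were found at $\alpha$ and $\alpha'<\alpha$. The function $g_{S'}-g_S$ is nonnegative at $\alpha$ and negative at $\alpha'$, so its slope $k(S)-k(S')$ is positive. Every set used has $2\le k(S)\le|J|\le n-1$, so there are at most $n-2$ replacements. $\square$

## 6. Combining the packings in Step 3

For a full packing and a minimum $T$-cut, equality holds throughout (1). This means that

$$\text{each join has exactly one edge in the cut, and each edge of the cut is saturated.} \tag{3}$$

**Lemma 3.** *Let $G_1$ and $G_2$ arise by splitting $G$ along $S$. Independent full packings $y_1$ of $G_1$ and $y_2$ of $G_2$ can be combined into an independent full packing of $G$ in $O(n^4)$ time.*

**Proof.** By (2) and (3), each join of $y_i$ has exactly one edge at $t_i$. Moreover, for each $u\in S$, the joins of $y_1$ containing $ut_1$ have total weight equal to the capacity of the edges of $\delta(S)$ at $u$. The same balance holds for $y_2$ at each $v\notin S$.

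While some edge $uv$ with $u\in S$, $v\notin S$ has positive remaining capacity, choose joins $J_1\ni ut_1$ of $y_1$ and $J_2\ni vt_2$ of $y_2$ with positive remaining weights. Output

$$(J_1\setminus\{ut_1\})\cup\{uv\}\cup(J_2\setminus\{vt_2\})$$

with weight $\min\{c(uv),y_1(J_1),y_2(J_2)\}$, and subtract this weight from all three numbers. The balances are preserved, so $J_1$ and $J_2$ can always be chosen. Each round exhausts $uv$, $J_1$ or $J_2$. Independent packings have $O(n^2)$ joins, so there are $O(n^2)$ rounds, each taking $O(n^2)$ time.

Each output is a $T$-join, since every node of $V$ keeps the degree it had in $J_1$ or $J_2$. Edges outside $\delta(S)$ carry no more weight than they did in $y_1$ or $y_2$. Each output has one edge in $\delta(S)$, and these edges end up saturated. So we obtain a packing of value $\lambda(G)$.

Suppose that a nontrivial linear combination of the outputs vanishes, and consider the first round whose output has a coefficient $a\ne0$. If this round exhausts $uv$, then no later output contains $uv$. The $uv$-coordinate of the combination is then $a$, a contradiction. So assume by symmetry that the round exhausts $J_1$. Shrinking $V\setminus S$ is a linear map on edge vectors, and it sends each output to the join of $y_1$ from which that output was made. It turns our combination into a vanishing one in which $J_1$ has coefficient $a$. This contradicts the independence of $y_1$. $\square$

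## 7. Final analysis

Now $n$ and $m$ refer to the input graph. Every graph in the recursion has at most $n$ nodes.

**Lemma 4.** *Over the whole recursion, case (B) occurs at most $2n$ times and case (A) at most $m+n^2$ times.*

**Proof.** View the recursion as acting on a collection of graphs, initially $\{G\}$, in which Step 3 replaces one graph by one or two. Each input node lies in exactly one graph of the collection.

A split in Step 3 replaces a graph with $p$ nodes by graphs with $p_1,p_2\ge3$ nodes, where $(p_1-2)+(p_2-2)=p-2$. The sum of $p-2$ over the collection stays equal to $n-2$, so there are fewer than $n$ splits.

If (B) occurs without a split, its cut is $\delta(v)$ for some $v\in T$. Since $J$ has at least two edges at $v$, this node was not tight, and it is tight in $G-\alpha J$. A tight node stays tight: subtracting $\alpha J$ lowers both $\lambda$ and the capacity of its cut by $\alpha$, and splitting changes neither. Nodes created by splits are tight from the start, by (2). So this case occurs at most once for each input node.

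Finally, each occurrence of (A) deletes an edge. Edges are created only by splits, and each split creates at most $n$ of them, namely those at $t_1$ and $t_2$. $\square$

**Theorem 5.** *Let $G$ be a simple graph with nonnegative capacities, and let $T$ be a nonempty node set of even size. In $O(n^6)$ time, Pack returns a packing of $T$-joins of value $\lambda(G)$, which is therefore maximum. Its joins are linearly independent, so there are at most $m$ of them.*

**Proof.** The recursion is finite by Lemma 4. We show by induction that every call returns an independent full packing. This is clear when $\lambda=0$. Otherwise, by induction and Lemma 3, Step 3 gives an independent packing $y$ of $G-\alpha J$ of value $\lambda-\alpha$. So Step 4 returns a full packing of $G$.

For independence we must show, when $\alpha>0$, that $J$ is not in the span of the joins of $y$. In case (A), $J$ has an edge that none of them contains. In case (B), let $\delta(S_0)$ be a minimum $T$-cut of $G$. By (3), both $J$ and the joins of $y$ meet $\delta(S_0)$ exactly once, and the joins of $y$ also meet $\delta(S)$ exactly once. So the linear equation $x(\delta(S))=x(\delta(S_0))$ holds for the joins of $y$ and fails for $J$.

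By Lemma 4 there are $O(n^2)$ calls. By Lemmas 1–3, a call takes $O(n^5)$ time in case (B) and $O(n^4)$ time otherwise, apart from its recursive calls. Case (B) occurs at most $2n$ times, so the total is $O(n^6)$. $\square$

The numbers involved stay small. With integer capacities, a new denominator is retained only in case (B), through a division by $k(S)-1<n$. All retained capacities and weights therefore have a common denominator of at most $n^{2n}$.

If the input has parallel edges, they can be merged in advance. Restoring one of them divides the weight of at most one join between two copies, so the bound of $m$ joins persists.

The Edmonds–Johnson description of the $T$-join polyhedron also follows. Let $x\ge0$ satisfy $x(\delta(S))\ge1$ for every $T$-cut, and run Pack with capacities $x$. Dividing the resulting weights by their sum $\lambda\ge1$ gives a convex combination of incidence vectors of $T$-joins that is at most $x$ in every coordinate.
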